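# How Learning Errors Grow with Team Size in Asynchronous Cooperative Multi-Robot Control

Claude

*Autonomous unpublished manuscript*

***Abstract*—Robots that share delayed Gaussian process (GP) predictions each retain a small learning error, which the network may amplify. Dai, Yang, Ren and Hirche state a consensus bound in which this amplification is of order √N for N robots, and leave its improvement open. We show that the answer depends on the sign correction in their controller. For the linear consensus loop, the worst-case amplification over undirected graphs is N^γ up to logarithmic factors, where γ < 1/2 is an explicit function of the gains. A single inequality on the gains decides whether it is bounded. With the sign correction, the amplification can be exponential in N, although the correction only dissipates energy. The stated bound therefore fails in general. Finally, a filtered correction attains the linear rate, which removes the factor √N for all gains admitted in the original work.**

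## I. Introduction

### A. Background

In cooperative online learning, the agents of a multi-agent system (MAS) compensate unknown dynamics using predictions from their neighbors. These predictions arrive late and refer to other states. Dai, Yang, Ren and Hirche [1] handle both effects with delay-aware aggregation, an adjoint reference system and a discontinuous correction input. Their ultimate bound is proportional to the Euclidean norm of the N individual error bounds. They suggest that this dependence on N might be reduced [1, Remark 11].

### B. Related Works

Computational delays in GP-based control are analyzed for a single plant in [2], [3]. For networks, sufficient conditions for size-independent bounds come from scalable input-to-state stability [4], contraction [5] and serial consensus [6]. Scale-free bounds are also known for chains of masses with linear interconnections [7]. The bounded case of our Theorem 1 is close in spirit to these results.

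Negative results include the loss of stability in growing networks [8], and geometric amplification along asymmetric platoons [9] and directed trees [10]. We reproduce the latter mechanism inside undirected graphs with unit weights. To our knowledge, the exact growth exponent over this class has not been determined.

Three ideas are borrowed. The sector estimate in Lemma 1 is due to Liskevich and Perelmuter [11], and its angle is known to be optimal for general symmetric sub-Markovian semigroups [12]. The graphs in Lemma 2 imitate the exponential volume growth that produces complex Lᵖ spectra on hyperbolic space [13]. The filter in Theorem 3 is a leaky integral sliding variable [14].

### C. Contributions

We answer three questions.

- **Q1** *Which growth in N is unavoidable in the linear consensus loop?*
- **Q2** *Does the correction input of [1] preserve this growth?*
- **Q3** *Can a cooperative learning controller attain it?*

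Theorem 1 answers Q1 with matching exponents. Theorem 2 answers Q2 negatively by a counterexample to [1, Theorem 2]. Theorem 3 answers Q3 positively.

### D. Graph Theory

Graphs are finite, simple, undirected and connected, with unit weights. The Laplacian is $L$, and $\mathcal N_i$ is the neighbor set of agent $i$. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$ norm or its induced norm. Constants $C>0$ may change from line to line and depend only on the gains unless stated otherwise.

## II. Problem Setting

### A. Problem Formulation

Following [1], agent $i$ has state $x_i=(q_i,\dot q_i)\in\mathbb R^{2n}$ and dynamics

$$M(q_i)\ddot q_i+\mathcal C(x_i)\dot q_i+g(q_i)=\tau_i+d(x_i).$$

Only $d$ is unknown. The inertia matrix is positive definite with $\|M^{-1}(q)\|\le\underline M$. The agents track the adjoint MAS

$$\ddot{\bar q}=-\bar c_0L\bar q-\bar c_1L\dot{\bar q}-\bar c_3\dot{\bar q},\qquad \bar c_1\bar c_3\ge\bar c_0,$$

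which has positive gains, starts at the true initial state, and converges to a consensus at rest.

The computed-torque law of [1], with gains $c_0,\dots,c_3>0$, gives for $e_i=q_i-\bar q_i$

$$\ddot e+D\dot e+Ke=r,\qquad D=c_1L+c_3I,\quad K=c_0L+c_2I,\tag{1}$$

$$r_i=M^{-1}(q_i)\big(d(x_i)-\hat d_i-\tau_{\varepsilon,i}\big).$$

Here $e(0)=\dot e(0)=0$, and $L,D,K$ act on the agent index.

### B. Data-driven Distributed Control

Component $p$ of $d$ has reproducing kernel Hilbert space norm at most $\bar d_p$, for a stationary kernel with Lipschitz constant $L_{\kappa,p}$. It is measured with noise bounded by $\bar w_p$. Agent $j$ keeps its latest $\bar N$ samples and computes the GP mean $\mu_j$ at the newest one, with regularization $\bar w_p^2$. Each computation takes time at most $\Delta_j$. Put

$$\beta^2=\sum_p(\bar d_p^2+\bar N),\qquad \bar\sigma^2=\sum_p\bar w_p^2,\qquad L_d^2=2\sum_p\bar d_p^2L_{\kappa,p}.$$

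By [1, Lemma 2], $\|d(x_i(t))-\mu_j\|$ has a computable bound

$$\eta_{ij}\le\beta\bar\sigma+L_d\|x_i(t)-x_j(t')\|^{1/2},$$

where $t'\ge t-2\Delta_j$ is the query time.

The compensation $\hat d_i$ is a convex combination of the $\mu_j$, $j\in\{i\}\cup\mathcal N_i$, with weights proportional to $\omega^*_{ij}\eta_{ij}^{-2}$. Uninformative predictions, namely those with the largest $\eta_{ij}$, may be dropped. The prior weights are normalized by $\sum_j\omega^*_{ij}=1$, and $\hat d_i=0$ until a prediction arrives. The correction input is

$$\tau_{\varepsilon,i}=G_i\operatorname{sign}(M^{-T}(q_i)\dot e_i),\qquad G_i=L_d\sum_{j\in\mathcal N_i}\big(\|x_i-x_j\|/\omega^*_{ij}\big)^{1/2}.\tag{2}$$

The sign acts componentwise, with $\operatorname{sign}(0)=[-1,1]$. Our statements hold for every solution of the resulting differential inclusion.

If $F$ bounds all $\|\dot x_j\|$, then after the first predictions

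$$\|d(x_i)-\hat d_i\|\le\theta+G_i,\tag{3}$$

where $\theta=\max_i\theta_i$ and

$$\theta_i=\Big(\sum_j\omega^*_{ij}\big(\beta\bar\sigma+L_d\sqrt{2F\Delta_j}\big)^{-2}\Big)^{-1/2}.$$

Indeed, Cauchy–Schwarz bounds the weighted mean of the $\eta_{ij}$ by $(\sum_j\omega^*_{ij}\eta_{ij}^{-2})^{-1/2}$. The derivative of this expression in $\eta_{ij}$ lies in $[0,(\omega^*_{ij})^{-1/2}]$, which gives (3).

Under the gain condition

$$c_3^2\ge4c_2,\qquad 2c_0\le c_1\Big(c_3+\sqrt{c_3^2-4c_2}\Big),\tag{4}$$

[1, Theorem 2] states that

$$\limsup_{t\to\infty}\|q_i-q_j\|\le4\underline\lambda^{-1}\underline M\,\|(\theta_1,\dots,\theta_N)\|.\tag{5}$$

Here $\underline\lambda$ is the slowest modal decay rate of (1), and the constant $F$ used in [1] does not depend on the delays.

**Problem:** For fixed gains, determine how the ratio of the ultimate error to $\underline M\theta$ can grow with $N$.

## III. Sharp Growth Exponent of the Consensus Loop

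This section answers **Q1** by treating $r$ in (1) as a bounded input.

### A. Laplacians in ℓₚ Norms

The eigenvalues of $L$ are real, but for $p>2$ its resolvent is governed by the closed sector

$$\Sigma_p=\{w\in\mathbb C:|\arg w|\le\arcsin(1-2/p)\}\cup\{0\}.$$

**Lemma 1** (cf. [11]). *For $2<p<\infty$ and $-\zeta\notin\Sigma_p$,*

$$\|(\zeta I+c_1L)^{-1}\|_p\le1/\operatorname{dist}(-\zeta,\Sigma_p).$$

*For $\operatorname{Re}\zeta>0$, also $\|(\zeta I+c_1L)^{-1}\|_\infty\le1/\operatorname{Re}\zeta$.*

*Proof:* See appendix.

Conversely, some graphs have very accurate approximate eigenvectors at complex values.

**Lemma 2.** *Let $0<|\arg\lambda|<\pi/2$ and $\gamma_\lambda=(1-|\sin\arg\lambda|)/2$. There is $C=C(\lambda)$ such that, for all integers $P\ge C$ and $J\ge1$, some graph has at most $CP^4e^J$ vertices, degrees at most $CP^2$, and a complex vector $v$ with*

$$\|v\|_\infty\ge1,\qquad \min_i|v_i|\le\delta,\qquad\|(L-\lambda I)v\|_\infty\le P\delta,$$

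*where $\delta=Ce^{-(\gamma_\lambda-C/P)J}$.*

*Proof:* See appendix.

The graph consists of layers of slowly increasing size. A wave excited in the largest layer grows as it travels toward the smallest one.

### B. Analysis of Worst-Case Performance

Let $\Gamma_N$ be the supremum of $\limsup_{t\to\infty}\max_i(\|e_i\|+\|\dot e_i\|)$ over graphs with at most $N$ vertices and inputs with $\limsup_{t\to\infty}\max_i\|r_i\|\le1$. Put $z=c_0/c_1$ and

$$\phi(s)=\frac{s^2+c_3s+c_2}{s+z},\qquad\vartheta=\sup_{\omega>0}|\arg\phi(\mathrm i\omega)|,\qquad\gamma=\frac{1-\sin\vartheta}{2}.$$

**Theorem 1.** *For all positive gains and $N\ge2$, the following hold.*

*(a) If $c_0<c_1c_3$, then $\gamma=0$ and $\Gamma_N\le C$.*

*(b) If $c_0=c_1c_3$, then $\gamma=0$ and $\Gamma_N\le C\ln^3N$, but $\Gamma_N\to\infty$.*

*(c) If $c_0>c_1c_3$, then $0<\gamma<1/2$ and*

$$\frac{N^\gamma}{C\ln^3N}\le\Gamma_N\le CN^\gamma\ln^3N.$$

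*The lower bounds also hold for the disagreement $\max_{i,j}\|e_i-e_j\|$, with sinusoidal inputs. In case (c), every exponent below $\gamma$ is reached on graphs of bounded degree.*

*Proof:* See appendix.

**Remark 1.** Bounded measurement noise realizes the lower bound in (c) inside the learning loop. Take $n=1$, $M=1$, $d=0$ and $\bar d_1=0$, so that $G_i=0$. Take $\bar N=1$, unit kernel variance, $\bar w_1\le1$, $\omega^*_{ii}=2/3$ and a common computation time $\Delta$.

Then $\theta=\bar w_1$ and $r=-\Omega w/(1+\bar w_1^2)$, where $w$ is the delayed and held noise and $\Omega=[\omega^*_{ij}]$. Diagonal dominance gives $\|\Omega^{-1}\|_\infty\le3$, so every held input of amplitude $\theta/6$ can occur. For $\omega\Delta<\pi$, holding a sinusoid retains at least $2/\pi$ of its component at frequency $\omega$. The ultimate peak of the output is at least half the amplitude of its own component at $\omega$, so only a constant factor is lost.

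## IV. Effect of the Correction Input

Condition (4) implies $c_0<c_1c_3$, so the linear loop of [1] has bounded amplification. This section restores the correction input to answer **Q2** and **Q3**.

### A. Exponential Amplification on a Path

The term (2) acts as a brake. A brake cannot add energy, but it can hold an agent after each push from its neighbors. The displacement stored in this way can later push the next agent further. We use the gains

$$(c_0,c_1,c_2,c_3)=(10^{-3},100,1,3),\tag{6}$$

which satisfy (4).

**Lemma 3.** *Consider the scalar system (1) with gains (6) on a path with $N\ge6$ vertices. Let $R_1>0$, $R_j=1.1^{j-1}R_1$ and $S=12R_1$. There is a trajectory with bounded input that goes in finite time from rest at $0$ to rest at $(S,S,S,0,\dots,0,R_N)$. It satisfies $|e_j|\le13R_j$, $|\dot e_j|\le R_j$ and*

$$0\le r_j\le24R_1\quad(j\le3),\qquad r_j\dot e_j\le0\quad(j\ge4).$$

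*Proof:* See appendix.

Thus dissipative forces amplify a bounded input by $1.1^{N-1}/24$. The next theorem realizes this motion with the controller of [1].

**Theorem 2.** *Take $n=2$, the gains (6), the constant disturbance $d=(1,0)$, noise-free measurements, $\bar N=1$ and equal prior weights. Use the kernel $1+\exp(-\|x-x'\|^2/2)$ with $\bar d_p=L_{\kappa,p}=1$ and $\bar w_p=\bar w$.*

*For every sufficiently small $\bar w>0$, there are a path with $N=O(\ln(1/\bar w))$ agents, initial states, admissible adjoint gains and a smooth inertia $M(q)=m(q)I$ with $m\ge1$, such that for all sufficiently small computation times*

$$\max_i\theta_i\le3\bar w\qquad\text{and}\qquad\liminf_{t\to\infty}\|q_N-q_{N-1}\|\ge1.$$

*Proof:* See appendix.

Here $\underline M=1$ and $\underline\lambda\ge1/403$, because the Laplacian eigenvalues of a path lie in $[0,4]$. The right side of (5) is therefore $O(\bar w\sqrt{\ln(1/\bar w)})$, which tends to zero. Hence (5) fails, and it still fails after multiplication by any polynomial in $N$.

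**Remark 2.** The example uses a strongly varying inertia, distant initial positions and a very long transient, all permitted in [1]. It does not decide the case of constant inertia, and the base $1.1$ is not claimed to be optimal.

For other gains, including those simulated in [1], the ratchet is excluded when the inertia is diagonal.

**Proposition 1.** *Let $M$ be diagonal, let $c_2<2z(c_3-z)$, and let (3) hold for all $t\ge0$. Under (2), every component of $e_i$ and $\dot e_i$ is bounded by $C\underline M\theta$ at all times, on every graph.*

*Proof:* See appendix.

### B. Filtered Correction Input

For general gains and inertia, it suffices to change the argument of the sign. Let $k_f\ge1$ be at least the maximum degree, and replace the correction in (2) by

$$\tau_{\varepsilon,i}=G_i\operatorname{sign}(M^{-T}(q_i)\sigma_i),\qquad\sigma_i=\dot e_i+\zeta_i,\qquad\dot\zeta_i=-k_f\sigma_i+(D\dot e+Ke)_i,\tag{7}$$

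with $\zeta_i(0)=0$. This law uses the same amplitude $G_i$ and the same neighbor information as (2).

**Theorem 3.** *For any positive gains, if (3) holds for all large $t$, then (7) gives*

$$\limsup_{t\to\infty}\max_{i,j}\big(\|q_i-q_j\|+\|\dot q_i\|\big)\le C\,\Gamma_N\,\underline M\theta.$$

*In particular, under (4) the bound is $C\underline M\max_i\theta_i$.*

*Proof:* See appendix.

Since (2) and (7) coincide in Remark 1, the exponent $\gamma$ in this bound cannot be lowered.

## V. Numerical Example

Keep $c_1=1$, $c_2=2$ and $c_3=2\sqrt2$ from the simulation in [1], and write $c_0=\sqrt2\,y$. Condition (4) allows $y\le1$, while $\Gamma_N$ is bounded exactly for $y<2$.

After rescaling frequency, the phase is $2\arctan\omega-\arctan(\omega/y)$. For $y>2$, it is maximal at $\omega^2=y(2y-1)/(y-2)$, which gives

$$\cos^2\vartheta=\frac{y(y-2)^3}{(y-1)(y+1)^3}.$$

| $y$ | 4 | 8 | 50 | 1000 |
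|---|---|---|---|---|
| $\gamma$ | 0.022 | 0.093 | 0.307 | 0.455 |

As $y\to\infty$, the exponent tends to $1/2$. Thus $\sqrt N$ is the smallest power that covers all linear loops, although no fixed gains attain it.

## VI. Conclusion

The linear consensus loop amplifies learning errors by $N^{(1-\sin\vartheta)/2}$ in the worst case, up to logarithmic factors. Its amplification is bounded exactly when $c_0<c_1c_3$. A velocity sign correction can turn bounded amplification into exponential amplification, while the filtered correction preserves the linear rate.

## Appendix

### A. Proof of Lemma 1

Let $\Psi(w)=w|w|^{p-2}$. Its real derivative at $w$ in direction $v$ satisfies

$$v\,\overline{\Psi'(w)v}=|w|^{p-2}|v|^2\big(p/2+(p/2-1)\varpi\big)$$

for some $|\varpi|=1$. This number lies in the convex cone $\Sigma_p$. Integrating along segments and summing over edges gives

$$\sum_i(Lx)_i\overline{\Psi(x_i)}=\sum_{\{i,j\}\text{ edge}}(x_i-x_j)\overline{(\Psi(x_i)-\Psi(x_j))}\in\Sigma_p.$$

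For $\|x\|_p=1$, Hölder's inequality now yields $\|(\zeta I+c_1L)x\|_p\ge\operatorname{dist}(-\zeta,\Sigma_p)$.

The second claim follows because each diagonal entry of $\zeta I+c_1L$ exceeds, in modulus, the absolute sum of the other entries in its row by at least $\operatorname{Re}\zeta$. ∎

### B. Proof of Lemma 2

Constants here depend on $\lambda$. Put $\tau=\sqrt{\gamma_\lambda(1-\gamma_\lambda)}$ and $\alpha=\gamma_\lambda\pm\mathrm i\tau$. Then

$$\alpha(1-\alpha)=\tau\big(2\tau\pm\mathrm i(1-2\gamma_\lambda)\big),$$

and the last bracket has modulus one. For the appropriate sign, $\lambda=A\alpha(1-\alpha)$ with $A>0$.

*The graph.* Let $h=1/P$, $H=PJ$ and $\nu_\ell=P^3e^{\ell h}$ for $0\le\ell\le H$. Let $Q_\ell$ be the largest power of two not exceeding $h\nu_\ell$. Layer $\ell$ has

$$n_\ell=Q_\ell\lceil\nu_\ell/Q_\ell\rceil=(1+O(h))\nu_\ell$$

consecutively numbered vertices. Note that $Q_\ell$ divides both $n_\ell$ and $n_{\ell+1}$. Join vertex $i$ of layer $\ell$ to vertex $j$ of layer $\ell+1$ when

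$$(i-j)\bmod Q_\ell<k_\ell:=\Big\lceil\frac{AP^2\nu_\ell Q_\ell}{n_\ell n_{\ell+1}}\Big\rceil.$$

Since $k_\ell=\Theta(P)$ and $Q_\ell\ge P^2/2$, we have $2\le k_\ell\le Q_\ell$ for large $P$. Consecutive layers therefore form a connected biregular graph with

$$E_\ell=k_\ell n_\ell n_{\ell+1}/Q_\ell=(1+O(h))AP^2\nu_\ell$$

edges. The degrees are $O(P^2)$, and there are $O(P^4e^J)$ vertices.

*The vector.* Give all vertices of layer $\ell$ the value $v_\ell$, where $v_0=1$, $f_0=0$ and

$$f_{\ell+1}=f_\ell-\lambda n_\ell v_\ell,\qquad v_{\ell+1}=v_\ell+f_{\ell+1}/E_\ell.$$

On layer $\ell<H$, the entries of $Lv$ equal $(f_\ell-f_{\ell+1})/n_\ell=\lambda v_\ell$. On layer $H$, they equal $f_H/n_H$.

With $y_\ell=f_\ell/(AP\nu_\ell)$, the recursion becomes

$$\begin{pmatrix}v_{\ell+1}\\y_{\ell+1}\end{pmatrix}=\left[I+h\begin{pmatrix}0&1\\-\alpha(1-\alpha)&-1\end{pmatrix}+O(h^2)\right]\begin{pmatrix}v_\ell\\y_\ell\end{pmatrix},$$

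uniformly in $\ell$. The constant matrix has the distinct eigenvalues $-\alpha$ and $\alpha-1$, with real parts at most $-\gamma_\lambda$. In its eigenbasis, each step has norm at most $1-\gamma_\lambda h+Ch^2$. Hence

$$|v_H|+|y_H|\le Ce^{-(\gamma_\lambda-C/P)J}.$$

Since $|f_H/n_H|\le CP|y_H|$, the lemma follows. ∎

### C. Proof of Theorem 1

Put $b=c_3-z$ and $b_0=c_2-zb$. Then

$$\phi(s)=s+b+\frac{b_0}{s+z},\qquad\operatorname{Re}\phi(\mathrm i\omega)=\frac{zc_2+b\omega^2}{z^2+\omega^2}.\tag{8}$$

For $\omega>0$, the phase lies in $(-\pi/2,\pi)$, with limits $0$ at zero and $\pi/2$ at infinity. Thus $\vartheta=\pi/2$ if $b\ge0$. If $b<0$, then $\vartheta\in(\pi/2,\pi)$ is attained. This proves the claims about $\gamma$.

The variable $\xi=\dot e+ze$ satisfies

$$\dot e=-ze+\xi,\qquad\dot\xi=-(bI+c_1L)\xi-b_0e+r.\tag{9}$$

Its transfer matrix from $r$ is $\mathcal R(s)=(\phi(s)I+c_1L)^{-1}$. We use three elementary facts.

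1. If the $\ell_p$ norm of the impulse response of $\mathcal R$ has integral at most $B$ on every graph, then $\Gamma_N\le CBN^{1/p}$. Vector signals reduce to scalar ones by projection on unit vectors.
2. If a transfer matrix is analytic on $\operatorname{Re}s\ge-\delta$ with norm at most $B(1+|s|)^{-2}$, Laplace inversion bounds its impulse response by $Be^{-\delta t}$.
3. The doubly stochastic matrix $e^{-c_1Lt}$ is a contraction in every $\ell_p$.

*Upper bound for $b>0$.* On $\operatorname{Re}s\ge-\delta$ we have $0\le\operatorname{Re}(s+z)^{-1}\le(z-\delta)^{-1}$. Since $b+b_0/z=c_2/z>0$, (8) gives $\operatorname{Re}\phi\ge1/C$ there for a small fixed $\delta$. By Lemma 1, $\mathcal R$ and $\mathcal R_0=((s+b)I+c_1L)^{-1}$ are bounded there in $\ell_\infty$. Write

$$\mathcal R=\mathcal R_0-\frac{b_0}{s+z}\mathcal R_0^2+\frac{b_0^2}{(s+z)^2}\mathcal R_0^2\mathcal R.$$

By fact 3, the impulse responses of the first two terms have integrals at most $1/b$ and $|b_0|/(zb^2)$. Fact 2 applies to the last term. Fact 1 with $p=\infty$ proves (a).

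*Upper bound for $b\le0$.* Set $\epsilon=(1-2\gamma)/(4\ln N)$ and $1/p=\gamma+\epsilon<1/2$. The half-angle of $\Sigma_p$ is

$$\arcsin(\sin\vartheta-2\epsilon)\le\pi-\vartheta-2\epsilon.$$

The zeros and the pole of $\phi$ have negative real parts. So $\arg\phi$ is bounded and harmonic, with bounded gradient, on a half-plane extending to the left of the imaginary axis. The maximum principle gives $|\arg\phi|\le\vartheta$ on $\operatorname{Re}s\ge0$. Consequently $|\arg\phi|\le\vartheta+\epsilon$ on $\operatorname{Re}s\ge-\delta$, with $\delta=\epsilon/C$. There, also $|\phi(s)|\ge(1+|s|)/C$.

Lemma 1 now bounds both $\mathcal R$ and $\mathcal R_1=((s+1)I+c_1L)^{-1}$ by $C\epsilon^{-1}(1+|s|)^{-1}$ in $\ell_p$. Since $s+1-\phi$ is bounded,

$$\|\mathcal R-\mathcal R_1\|_p=\|(s+1-\phi)\mathcal R\mathcal R_1\|_p\le C\epsilon^{-2}(1+|s|)^{-2}.$$

Facts 1–3 give $\Gamma_N\le C\epsilon^{-3}N^{\gamma+\epsilon}\le CN^\gamma\ln^3N$.

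*Lower bounds.* The signal $e=\operatorname{Re}(ve^{\mathrm i\omega t})$ is the steady state of (1) for a sinusoidal input of amplitude

$$|\mathrm i\omega+z|\,\|(\phi(\mathrm i\omega)I+c_1L)v\|_\infty.\tag{10}$$

If $v$ comes from Lemma 2 with $\delta\le1/2$, its ultimate peak disagreement is at least $\|v\|_\infty/2\ge1/2$.

For $b<0$, choose $\omega$ attaining $\vartheta$ and $\lambda=-\phi(\mathrm i\omega)/c_1$. Then $\gamma_\lambda=\gamma$, and the amplification is at least $e^{(\gamma-C/P)J}/(CP)$. For large $N$, take $P=J$ maximal with $CP^4e^P\le N$. This gives $N^\gamma/(C\ln^{1+4\gamma}N)$, which proves (c). Small $N$ are absorbed into $C$. Fixing a large $P$ and letting $J\to\infty$ proves the bounded-degree claim.

For $b=0$, fix $\omega$. By (8), some nonreal $\lambda$ with $\operatorname{Re}\lambda>0$ satisfies

$$|\phi(\mathrm i\omega)+c_1\lambda|\le2zc_2/|\mathrm i\omega+z|^2.$$

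As $P=J\to\infty$, (10) gives amplification at least $|\mathrm i\omega+z|/(4zc_2)-o(1)$. Since $\omega$ is arbitrary, (b) follows. ∎

### D. Proof of Lemma 3

We prescribe the motion and check its input

$$r_j=\ddot e_j+3\dot e_j+e_j+100(L\dot e)_j+10^{-3}(Le)_j.$$

A resting agent satisfies $r_j\dot e_j\le0$ automatically.

First let $e_1=e_2=e_3=Ss(t)$, with $s=(1-\cos(t/100))/2$ on $[0,100\pi]$, while the others rest. Since $0\le\ddot s+s\le1$ and $0\le\dot s\le1/200$, we have $0\le r_j\le2S$ for $j\le3$.

From then on, put $y_j=e_j-S$ for $j\le3$ and $y_j=e_j$ otherwise. Call a motion *admissible* if

$$|y_j|\le R_j,\qquad|\dot y_j|,|\ddot y_j|\le R_j/50\quad\text{for all }j,\qquad r_j\dot y_j\le0\quad\text{for }j\ge4.$$

Any vector with $|v_j|\le R_j$ for all $j$ satisfies $|(Lv)_j|\le4.01R_j$. So during an admissible motion, for $j\le3$,

$$|r_j-S|\le(0.08+1+8.02+0.005)R_3+S/1000<S.$$

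It therefore suffices to prove the following claim for $k=N$.

*Claim.* Two rest states in the box $|y_j|\le R_j$ that agree at all indices above $k$ are joined by an admissible motion of agents $1,\dots,k$ alone.

For $k=3$, interpolate smoothly and slowly. Let $k\ge4$, assume the claim for $k-1$, and write $R=R_k$. We show how to raise $y_k$ by $\delta/4$, for any $0<\delta\le R/2000$ with $y_k+\delta/4\le R$.

By induction, first set $y_j=-R_j$ for $j=k-3,k-2,k-1$. Then, on a time interval $[0,3]$, prescribe

$$(\dot y_{k-3},\dot y_{k-2},\dot y_{k-1})=\frac{R\psi(t)}{100}(1,\,1.4,\,1.1),\qquad\dot y_k=\delta\chi(t),$$

where $\psi=\min\{t,1,3-t\}$ and $\chi=\max\{0,\tfrac12-|t-\tfrac32|\}$. All other agents rest. The bounds on positions, velocities and accelerations hold. For $j\le k$, we also have

$$10^{-3}|(Le)_j|\le10^{-3}(4.01R+S)\le0.014R.$$

For the three pushing agents, $100(L\dot y)_j$ is at most $0.6R$, $0.7R$ and $0.8R$, respectively. Their starting positions are below $-0.7R$, $-0.8R$ and $-0.9R$. Their accelerations and velocities are at most $0.014R$, and their displacements are at most $0.028R$. Hence each pushing agent with $j\ge4$ has

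$$r_j\le(-0.1+0.014+0.042+0.028+0.014)R<0.$$

While agent $k$ moves, $\psi=1$, so

$$r_k\le\delta+203\delta/2+R-1.1R+0.014R<0.$$

All velocities are nonnegative, so the motion is admissible. Reversing the signs lowers $y_k$, since the term containing $S$ was bounded in absolute value. Finitely many such steps bring $y_k$ to its target. The induction hypothesis then positions the preceding agents. ∎

### E. Proof of Theorem 2

*Step 1: Learning errors.* The constant function $1$ has norm at most one for the chosen kernel. We have $L_d=2$ and $\beta\bar\sigma=2\sqrt2\,\bar w$, so $\theta_i\le3\bar w$ for small delays.

Every prediction equals $2d/(2+\bar w^2)$. Whatever the aggregation weights, $d-\hat d_i=(u_i,0)$, where $u_i\in[0,1]$ and

$$u_i(t)=u:=\frac{\bar w^2}{2+\bar w^2}\qquad\text{for }t\ge\max_j\Delta_j.$$

The correction amplitude is $G_i=2\sqrt{1+|\mathcal N_i|}\sum_{j\in\mathcal N_i}\|x_i-x_j\|^{1/2}$.

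Set $R_1=(u/200)^2$, and let $N$ be minimal with $R_N\ge2$. Then $N=O(\ln(1/\bar w))$ and $R_N<2.2$. Let $e^*$ and $r^*$ on $[0,T]$ be given by Lemma 3.

*Step 2: Lanes and a clock.* Start at $q_i(0)=(X_i,0)$ and $\dot q_i(0)=(0,1)$. Here $X_i=100iR_1$ for $i\le4$, and $X_i=X_{i-1}+Y$ for $i\ge5$. For large $Y$, the lanes $[X_i-14R_i,X_i+14R_i]$ are disjoint. Take $\bar c_3=1$ and $\bar c_0=\bar c_1=\bar c>0$.

In the second coordinate, (1) is forced only by the dissipative sign term. Its energy $\|\dot e\|^2+e^TKe$ therefore stays zero, and every agent has second coordinate $1-e^{-t}$.

From now on, $e$ and $\bar q$ denote first coordinates. The vector $v=\bar q+\dot{\bar q}$ solves $\dot v=-\bar cLv$. Its consecutive differences obey a linear system with nonnegative off-diagonal entries, so they remain nonnegative. Since $\dot{\bar q}=v-\bar q$,

$$\bar q_N(t)\ge\bar q_{N-1}(t)\qquad\text{for all }t.\tag{11}$$

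Moreover, $\varrho=\sup_{[0,T]}\|(\bar q-X,\dot{\bar q})\|$ tends to zero with $\bar c$.

*Step 3: The inertia.* Let $G_i^*(t)$ be the amplitude evaluated at the states $(X_j+e_j^*,\dot e_j^*)$. For $i\le3$, the neighbors are within distance $140R_1$, so

$$G_i^*\le4\sqrt{420R_1}\le u/2,\qquad0\le r_i^*\le u/2.$$

Each agent $i\ge4$ has a neighbor at distance at least $Y-26R_N$. Fix $Y$ so large that $G_i^*>u+\sup|r_i^*|$ for these agents.

Define $a_i^*=1$ when $i\ge4$ and $\dot e_i^*=0$. Otherwise put

$$a_i^*=\frac{r_i^*}{u-G_i^*\operatorname{sgn}\dot e_i^*},\qquad\operatorname{sgn}0=0.$$

The preceding bounds and Lemma 3 give $a_i^*\in[0,1]$ and

$$r_i^*=a_i^*(u-G_i^*\varsigma_i^*)\quad\text{for some }\varsigma_i^*\in\operatorname{sign}(\dot e_i^*).$$

Approximate $a_i^*$ in $L^1[0,T]$ by a smooth function $a_i$ with values in $(0,1]$ that equals one near $0$ and $T$. Choose smooth cutoffs $0\le\chi_i\le1$ with disjoint supports, with $\chi_i=1$ on lane $i$. Define

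$$m(x,1-e^{-t})=1+\sum_i\chi_i(x)\big(1/a_i(t)-1\big),\qquad0\le t\le T,$$

and $m=1$ elsewhere. This function is smooth and at least one.

*Step 4: Tracking on $[0,T]$.* While the agents stay in their lanes, $r_i=a_i(u_i-G_i\varsigma_i)$ with $\varsigma_i\in\operatorname{sign}(\dot e_i)$. Each $G_i$ is Lipschitz there, because the lanes are separated.

Put $\tilde e=e-e^*$ and $W^2=\|\dot{\tilde e}\|^2+\tilde e^TK\tilde e$. Monotonicity of the sign gives $\dot{\tilde e}_i(\varsigma_i-\varsigma_i^*)\ge0$. Hence, almost everywhere,

$$\begin{aligned}\dot W&\le\sum_i\big(|a_iu_i-a_i^*u|+|a_iG_i-a_i^*G_i^*|\big)\\&\le C'\Big(W+\varrho+\sum_i\big(|a_i-a_i^*|+|u_i-u|\big)\Big).\end{aligned}$$

The constant $C'$ does not depend on $a_i$, $\bar c$ or the delays. By Gronwall's inequality, a close approximation, a small $\bar c$ and small delays make $W+\varrho$ arbitrarily small. Keeping it below $R_1$ prevents any exit from the lanes, so the estimate holds up to $T$.

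*Step 5: The error freezes.* For $t\ge T$, every agent has $m=1$. Since $K\mathbf1=\mathbf1$, the vector $y=e-u\mathbf1$ satisfies

$$(\ddot y+D\dot y+Ky)_i=-G_i\varsigma_i.$$

Thus $V=\|\dot y\|^2+y^TKy$ is nonincreasing. At time $T$, the state is within

$$\iota=W(T)+\sqrt3S+u\sqrt N$$

of rest at $(0,\dots,0,R_N)$. By taking $\bar w$ small and using Step 4, we make $\iota$ smaller than any prescribed absolute constant.

Let $U=y_N^2+c_0(y_N-y_{N-1})^2$. Then $V(T)-U(T)\le2\iota^2$. As long as $y_{N-1}$ and $y_N$ have each moved by at most $\iota$ since time $T$,

$$\|\dot y\|^2+\sum_{j<N}y_j^2\le V(t)-U(t)\le C\iota.$$

For $j=N-1,N$, this implies $|(D\dot y+Ky)_j|\le1.001R_N+C\sqrt\iota\le2.3$.

By (11), these two agents are at distance at least $R_N-4\iota\ge3/2$. Hence $G_j\ge2\sqrt3>3.3$, and each speed $|\dot y_j|$ decreases at rate at least one whenever it is nonzero. So $y_j$ moves by at most $\iota^2/2<\iota$ and then stays fixed. The estimates therefore persist, and $\|q_N-q_{N-1}\|\ge3/2$ for all $t\ge T$. ∎

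### F. Proof of Proposition 1

The gain condition gives $\mu:=b-|b_0|/z>0$ in (9). Fix one coordinate and a level $V>\underline M\theta/\mu$. Suppose that $\max_i|\xi_i|$ first reaches $V$ at time $t_1$, say with $\xi_i(t_1)=V$.

The first equation in (9) and $e(0)=0$ give $z|e_i(t_1)|<V$. So $\dot e_i>0$ near $t_1$, and (2) and (3) give $r_i\le\underline M\theta$ there. The remaining terms of $\dot\xi_i$ are continuous and sum to at most $-\mu V$ at $t_1$, since $(L\xi)_i\ge0$.

Thus $\dot\xi_i<0$ almost everywhere near $t_1$, a contradiction. Hence $|\xi_i|\le\underline M\theta/\mu$, and (9) bounds $e_i$ and $\dot e_i$. ∎

### G. Proof of Theorem 3

Equations (1) and (7) give $\dot\sigma_i=-k_f\sigma_i+r_i$. With $v=M^{-T}(q_i)\sigma_i$, (3) yields for large $t$

$$\sigma_i^Tr_i\le(\theta+G_i)\|v\|-G_i\|v\|_1\le\underline M\theta\|\sigma_i\|.$$

Therefore $\limsup\|\sigma_i\|\le\underline M\theta/k_f$.

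Let $\dot y=-y+\sigma$ with $y(0)=0$. The ultimate bounds of $\|y_i\|$ and $\|\dot y_i\|$ are at most $2\underline M\theta/k_f$. The difference $e-y$ solves (1) with input

$$k_f\sigma+(I-D)\dot y-Ky.$$

Since $\|D\|_\infty,\|K\|_\infty\le Ck_f$, this input is ultimately bounded by $C\underline M\theta$ at each agent. The claim follows from the definition of $\Gamma_N$, the bound $\Gamma_N\ge1/c_2$ given by constant inputs, and the convergence of the adjoint MAS. ∎

## References

[1] X. Dai, Z. Yang, W. Ren, and S. Hirche, "Asynchronous cooperative online learning for multi-robot control under computational delays," arXiv:2608.29562, 2026.

[2] X. Dai, A. Lederer, Z. Yang, and S. Hirche, "Can learning deteriorate control? Analyzing computational delays in Gaussian process-based event-triggered online learning," arXiv:2305.08169, 2023.

[3] X. Dai *et al.*, "Event-triggered control and online learning for networked systems under computational delays," arXiv:2608.29576, 2026.

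[4] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Syst. Lett.*, 2018.

[5] J. Monteil, G. Russo, and R. Shorten, "On L∞ string stability of nonlinear bidirectional asymmetric heterogeneous platoon systems," arXiv:1801.07564, 2018.

[6] J. Hansson and E. Tegling, "Compositional design for time-varying and nonlinear coordination," arXiv:2504.07226, 2025.

[7] R. Pates and K. Yamamoto, "Scale free bounds on the amplification of disturbances in mass chains," arXiv:1802.07040, 2018.

[8] E. Tegling, B. Bamieh, and H. Sandberg, "Scale fragilities in localized consensus dynamics," arXiv:2203.11708, 2022.

[9] I. Herman, D. Martinec, Z. Hurák, and M. Šebek, "Scaling in bidirectional platoons with dynamic controllers and proportional asymmetry," *IEEE Trans. Autom. Control*, 2017.

[10] H. Hao and P. Barooah, "Decentralized control of large vehicular formations: Stability margin and sensitivity to external disturbances," arXiv:1108.1409, 2011.

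[11] V. A. Liskevich and M. A. Perelmuter, "Analyticity of submarkovian semigroups," *Proc. Amer. Math. Soc.*, 1995.

[12] J. Voigt, "The sector of holomorphy for symmetric submarkovian semigroups," in *Functional Analysis (Trier, 1994)*, de Gruyter, 1996.

[13] E. B. Davies, B. Simon, and M. Taylor, "Lᵖ spectral theory of Kleinian groups," *J. Funct. Anal.*, 1988.

[14] V. Utkin and J. Shi, "Integral sliding mode in systems operating under uncertainty conditions," in *Proc. IEEE Conf. Decision and Control*, 1996.
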